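\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lemma}{Property}

\title{A trade-off between depth and nonlinearity\\ in extended linear self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\KK{\mathbb{K}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\E{{\bf E}}
\def\F{{\bf F}}\def\G{{\bf G}}\def\H{{\bf H}}\def\I{{\bf I}}
\def\J{{\bf J}}\def\K{{\bf K}}\def\M{{\bf M}}\def\O{{\bf O}}
\def\bR{{\bf R}}\def\bS{{\bf S}}\def\T{{\bf T}}\def\U{{\bf U}}
\def\W{{\bf W}}\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}
\def\one{{\bf 1}}
\def\b{{\boldsymbol{b}}}\def\vc{{\boldsymbol{c}}}
\def\e{{\boldsymbol{e}}}\def\g{{\boldsymbol{g}}}
\def\h{{\boldsymbol{h}}}\def\u{{\boldsymbol{u}}}
\def\x{{\boldsymbol{x}}}\def\y{{\boldsymbol{y}}}
\def\vpi{{\boldsymbol{\pi}}}\def\vtheta{{\boldsymbol{\theta}}}
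\def\cB{\mathcal{B}}\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}
\def\elsa{{\rm ELSA}}\def\Pow{{\rm Pow}}\def\Kry{{\rm Kry}}
\def\tr{\mathop{\rm tr}}\def\diag{\mathop{\rm diag}}
\def\adj{\mathop{\rm adj}}

\begin{document}

\maketitle

\begin{abstract}
In-context learning of a closed-form estimator uses two resources: matrix products, which attention supplies, and nonlinear operations such as division. Hagiwara introduced extended linear self-attention (ELSA) as a flexible source of matrix products, and implemented Gaussian elimination in dimension $d$ by $\Theta(d)$ sequential products together with ReLU networks applied to the pivots. We determine how far one resource can be traded for the other. Consider a network with $L$ ELSA layers whose other nonlinear components read $m$ real numbers in total and may compute arbitrary functions of them. We prove that approximating ridge regression to arbitrary accuracy, even on a small ball of inputs, requires $(m+1)3^L(3^L+3)\ge d(d+3)$. This holds for any width, number of heads and affine input form. Conversely, for every $1\le m\le d^2$, we construct a four-head network of depth $O(1+\log(d^2/m))$ that is exact on all inputs. The optimal depth therefore has order $\log(d^2/m)$, and the leading terms of the two bounds differ by a factor of two when $m\ge54d$. The lower bound follows from an $\Omega(d^2/D^2)$ bound on the number of adaptive polynomial queries of degree $D$ needed to solve a linear system.
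\end{abstract}

\section{Introduction}

A transformer learns in context when it predicts the output for a query from examples in its prompt, with its parameters held fixed. Linear regression has been a standard test of this ability since \cite{Garg}. In this paper, we ask how many attention layers and how much additional nonlinearity are needed for ridge regression with $d$ explanatory variables.

\cite{Oswald,Akyurek,Bai} have constructed transformers that perform gradient descent. \cite{Fu,Giannou} have implemented Newton's iteration, which reaches error $\epsilon$ at condition number $\kappa$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers. \cite{Gatmiry} has shown that $\Omega(\log\kappa)$ layers are necessary for attention-only networks. The depth can be made independent of $\kappa$ and $\epsilon$ by adding a component that divides. \cite{Akyurek} has used layer normalization for this purpose, with one Sherman--Morrison update per example, and \cite{Hagiwara2} has developed this idea for simple regression.

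Our starting point is \cite{Hagiwara}, which separates the two resources. It has introduced extended linear self-attention (ELSA) as a general component for matrix products, and has implemented gradient descent with two four-head ELSA layers per step. Its appendix has implemented Gaussian elimination by $\Theta(d)$ sequential matrix products. The only other nonlinear operation there is a ReLU network, which may be arbitrarily large but is applied to just $2d-1$ pivots. This suggests measuring nonlinearity by the number $m$ of real values that such components read. We call $m$ the bandwidth. At one extreme, a component that reads the whole Gram matrix solves the problem by universal approximation, at constant depth. At the other extreme, the network may use a single division.

We determine the order of the optimal depth over this whole range. Let $L^*(m)$ be the least number of ELSA layers with which bandwidth $m$ suffices for arbitrary accuracy. For $1\le m\le d^2$, we show that
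\begin{align}
\label{eq:main}
\frac12\log_3\frac{d^2}{m}-1\le L^*(m)\le C\left(1+\log_3\frac{d^2}{m}\right),
\end{align}
where $C$ is an absolute constant. For $m\ge54d$, the upper bound improves to $\log_3(d^2/m)+C$. Thus, the depth $\Theta(d)$ of Gaussian elimination can be reduced to $O(\log d)$. It cannot be reduced to $o(\log d)$, even if the divisions are replaced by arbitrary functions of $d^{1.99}$ numbers. Constant depth requires bandwidth $\Omega(d^2)$.

The main part of the paper is the lower bound. Counting the degree of the output does not suffice, since the nonlinear components need not be rational or even continuous. The argument of \cite{Gatmiry} does not apply either, because it rescales one instance, and one number reveals the scale. We instead prove a lower bound for adaptive queries that are arbitrary polynomials of degree $D$ in the input. The closest query lower bounds that we know are \cite{Braverman,Derezinski}. They are quantitative in the accuracy and cover randomized algorithms, but they concern matrix-vector products, which are linear in the matrix. We know of no earlier lower bound for linear systems with queries of general degree. Our proof uses the dimension of the nilpotent bicone, which has been determined in \cite{CM}. It handles approximation by an infinitesimal parameter, as is customary in border complexity \cite{BCS}.

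The upper bound builds on computer algebra. We use the fast construction of Krylov matrices \cite{KG}, the reduction to Hankel and block Hankel systems \cite{KP,KV}, displacement rank \cite{KKM}, and inversion through power sums \cite{Csanky}. The closest algorithm is that of \cite{KP}, which uses random preconditioning. More recently, \cite{Villard} has used block Krylov sequences to compute determinants without division at the arithmetic cost of matrix multiplication, leaving depth aside. What we add is a deterministic scaling that works for every positive definite input, and an implementation by logarithmically many products of whole matrices.

Section 2 defines the networks and relates them to polynomial queries. Section 3 proves the lower bound, section 4 gives the implementation, and section 5 lists what remains open. The appendix treats bandwidth one.

\section{ELSA with network components}

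\subsection{Some notations}

We write $\I$ and $\O$ for identity and zero matrices, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge d\ge2$. For an $n\times d$ matrix $\X$ of inputs, outputs $\y\in\R^n$, a new input $\u\in\R^d$ and $\lambda>0$, the ridge prediction is
\begin{align}
\label{eq:ridge}
f=\u^\top(\X^\top\X+\lambda\I_d)^{-1}\X^\top\y.
\end{align}
All arithmetic is exact. A variety is a Zariski closed subset of a complex affine space.

\subsection{Depth and bandwidth}

The ELSA head of \cite{Hagiwara} is
\begin{align}
\elsa_\vtheta(\H)=(\H\W_3+\B_3)(\H\W_1+\B_1)^\top(\H\W_2+\B_2),
\end{align}
where the weights $\W_l$ are square and the biases $\B_l$ have the size of $\H$. A network is a finite sequence of the following operations.
\begin{itemize}
\item An \emph{ELSA layer} maps $\H$ to a sum of any number of heads.
\item An \emph{affine operation} forms a matrix of any size whose entries are affine functions of the entries of earlier matrices. This includes masks and skip connections.
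\item A \emph{network component} reads $k$ weighted sums $\ell_1(\H),\ldots,\ell_k(\H)$ of the entries of $\H$ and outputs $\H+\phi(\ell_1(\H),\ldots,\ell_k(\H))$. Here, $\phi$ is an arbitrary matrix-valued function.
\end{itemize}
The output is a designated entry of the last matrix. The \emph{depth} $L$ is the number of ELSA layers. The \emph{bandwidth} $m$ is the sum of $k$ over all network components. For example, a ReLU network applied to one pivot has $k=1$, however many hidden units it has.

For the lower bound, we fix $\y$, $\u$ and $\lambda$, and all parameters may depend on them. The input matrix may be any affine function of $\X$. This covers both ridge regression input forms in \cite{Hagiwara}.

\subsection{Polynomial queries}

An \emph{$(M,D)$-strategy} for an unknown $x\in\R^p$ makes $M$ queries. The $j$-th query is a real polynomial $q_j$ of degree at most $D$, chosen as an arbitrary function of the earlier answers, and its answer is $a_j=q_j(x)$. The output is an arbitrary real function of $a_1,\ldots,a_M$.

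\begin{lemma}
\label{p:sim}
For a network of depth $L$ and bandwidth $m$, there is an $(m+1,3^L)$-strategy with the same output for every $\X$.
\end{lemma}
\begin{proof}
We follow the operations in order and query every value read by a network component. Once these values are known, we replace the value of $\phi$ by the corresponding constant matrix. An ELSA layer at most triples degrees, and an affine operation does not increase them. Hence, after $l$ ELSA layers, each entry is the value at $\X$ of a polynomial of degree at most $3^l$ that is determined by the earlier answers. All queries are therefore admissible. One more query gives the output entry.
\end{proof}

\section{Lower bound for ridge regression}

\subsection{Query complexity of a rational function}

We first consider a general quotient $f=P/Q$. If a strategy computes $f$, then $f$ is constant on the set of inputs consistent with its answers. We choose the answers so that a complex component of this set has to avoid the zeros of $Q$. A set defined by few equations of low degree contains many planes, and $Q$ must be constant on those that lie in this component. For approximate strategies, we carry out this argument on a limit of such sets.

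\begin{lemma}
\label{p:query}
Let $P,Q\in\R[x_1,\ldots,x_p]$ be coprime over $\CC$, and let $\Omega\subset\R^p$ be an open ball on which $Q$ has no zero. Let $\cS\subset\CC^p\times\CC^p$ be a linear subspace of dimension $\nu$. Assume that, for every $x\in\Omega$ and every nonzero $(v,w)\in\cS$, the polynomial $Q(x+sv+tw)$ is nonconstant in $(s,t)$. If
\begin{align}
\label{eq:count}
M\,D(D+3)/2<\nu,
\end{align}
then there is $\epsilon_0>0$ such that every $(M,D)$-strategy differs from $f=P/Q$ by more than $\epsilon_0$ at some point of $\Omega$.
\end{lemma}
\begin{proof}
Suppose that strategies of arbitrarily small error exist.

\emph{Step 1: an infinitesimal error.}
The following first-order sentence holds over $\R$, where each $q_j$ ranges over coefficient vectors of polynomials of degree at most $D$:
\begin{align}
\label{eq:sentence}
&\forall\epsilon>0\ \exists q_1\,\forall a_1\cdots\exists q_M\,\forall a_M\ \exists c\ \forall x\in\Omega:\notag\\
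&\qquad\bigwedge_{j=1}^M\bigl(q_j(x)=a_j\bigr)\ \Longrightarrow\ |P(x)-cQ(x)|\le\epsilon|Q(x)|.
\end{align}
The field $\KK=\bigcup_{e\ge1}\R((\epsilon^{1/e}))$ of Puiseux series, ordered so that $\epsilon$ is a positive infinitesimal, is real closed. By the Tarski--Seidenberg principle, a first-order sentence with real parameters holds over $\KK$ if it holds over $\R$; see \cite{BCR}. We apply (\ref{eq:sentence}) over $\KK$ with this $\epsilon$. It supplies the queries one at a time, and we choose the answers.

At any stage, the finitely many elements of $\KK$ in use lie in $\R((\tau))$ for some $\tau=\epsilon^{1/e}$. We replace $\tau$ by a root whenever necessary. This preserves all the conditions below.

\emph{Step 2: the invariant.}
For a variety $\cV\subset\CC^p$, let $\cR_\cV$ be the ring of quotients of real polynomials whose denominator has no zero on $\cV$. After $j$ answers, we maintain an irreducible variety $\cV$ that meets $\Omega$ and is stable under complex conjugation, and series $G_1,\ldots,G_r\in\cR_\cV[[\tau]]$, where $r=p-\dim\cV$. They satisfy the following conditions.
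\begin{itemize}
\item[(a)] The functions $g_i:=G_i|_{\tau=0}$ vanish on $\cV$ and have linearly independent differentials at every point of $\cV$.
\item[(b)] In $\cR_\cV((\tau))$, the ideals $(G_1,\ldots,G_r)$ and $(q_1-a_1,\ldots,q_j-a_j)$ are equal.
\item[(c)] For $\cZ:=\{P=Q=0\}\subset\CC^p$, the set $\cV\cap\cZ$ is empty or has codimension at least two in $\cV$.
\end{itemize}
Initially, $\cV=\CC^p$ and $r=0$. Condition (c) holds since $P$ and $Q$ are coprime.

We record two consequences of (a). It implies that $\cV$ is smooth and that the $g_i$ generate its ideal in the local ring of each of its points. First, since $\cV\cap\Omega$ contains a smooth real point, it is Zariski dense in $\cV$. Second,
\begin{align}
\label{eq:ideal}
h\in\cR_\cV,\ h|_\cV=0\quad\Longrightarrow\quad h=\sum_i\mu_ig_i\ \text{ for some }\mu_i\in\cR_\cV.
\end{align}
To see this, we first allow complex coefficients. By the Nullstellensatz, the maximal ideals of the resulting ring are the points of $\cV$, and membership in an ideal can be checked locally. We then average the $\mu_i$ with their complex conjugates.

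\emph{Step 3: answering a query.}
We regard the next query $q$ as an element of $\cR_\cV((\tau))$ and reduce it as follows. Let $\tau^kh$ be the lowest term of the current remainder. If $h$ is constant on $\cV$, its value $\gamma$ is real, and (\ref{eq:ideal}) gives $h=\gamma+\sum_i\mu_ig_i$. We subtract $\tau^k(\gamma+\sum_i\mu_iG_i)$, which raises the order of the remainder, and repeat.

If the remainder becomes zero or the process continues forever, summing in the $\tau$-adic topology gives $q=a+\sum_i\Psi_iG_i$ with $a\in\R((\tau))$ and $\Psi_i\in\cR_\cV((\tau))$. We answer $a$ and keep $\cV$ and the $G_i$.

Otherwise, we arrive at
\begin{align}
\label{eq:reduce}
q=a'+\sum_i\Psi_iG_i+\tau^kF,
\end{align}
where $a'\in\R((\tau))$, $F\in\cR_\cV[[\tau]]$, and $h:=F|_{\tau=0}$ is nonconstant on $\cV$. By density, $h$ takes infinitely many values on $\cV\cap\Omega$. The regular function $h$ has only finitely many critical values on the smooth variety $\cV$. There are also only finitely many values that $h$ takes identically on an irreducible component of $\cV\cap\cZ$. We choose $x_0\in\cV\cap\Omega$ so that $z:=h(x_0)$ avoids both finite sets.

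The variety $\cV\cap\{h=z\}$ is smooth of dimension $\dim\cV-1$. Let $\cV'$ be its unique irreducible component through $x_0$. By uniqueness, it is stable under conjugation. We answer $a:=a'+\tau^kz$, set $G_{r+1}:=F-z$, and replace $\cV$ by $\cV'$. Note that $\cR_\cV\subset\cR_{\cV'}$. Condition (a) holds because $z$ is not a critical value. Condition (b) follows from (\ref{eq:reduce}), since $\tau$ is invertible. Condition (c) holds because each component of $\cV\cap\cZ$ either misses $\{h=z\}$ or meets it in a set of smaller dimension.

\emph{Step 4: $Q$ has no zero on the final variety.}
Let $\cV$ be the variety after all $M$ answers, and let $c\in\KK$ be given by (\ref{eq:sentence}). Let $\zeta\in\CC[[\tau,s,t]]^p$ have its constant term in $\cV$. Substitution of $\zeta$ is a ring homomorphism $\cR_\cV[[\tau]]\to\CC[[\tau,s,t]]$, and it extends after inverting $\tau$. Hence, (b) gives
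\begin{align}
\label{eq:equiv}
G_i(\zeta)=0\text{ for all }i\quad\Longleftrightarrow\quad q_j(\zeta)=a_j\text{ for all }j.
\end{align}

Let $x\in\cV\cap\Omega$. By (a) and the formal implicit function theorem, there is $\xi\in\R[[\tau]]^p$ with constant term $x$ and $G_i(\xi)=0$ for all $i$. This point lies in the ball $\Omega$ over $\KK$, and it is consistent with all answers by (\ref{eq:equiv}). Thus, $|f(\xi)-c|\le\epsilon$. Since $Q(x)\ne0$, the difference $f(\xi)-f(x)$ is infinitesimal. The real numbers $f(x)$ for $x\in\cV\cap\Omega$ are therefore all infinitesimally close to $c$, so they have a common value $c_0$.

By density, $P=c_0Q$ on $\cV$. It follows that $\cV\cap\{Q=0\}=\cV\cap\cZ$. The left side is empty or has codimension one in $\cV$, by Krull's principal ideal theorem. By (c), it is empty.

\emph{Step 5: a plane in the final variety.}
Fix $x$ and $\xi$ as in Step 4. We seek $(v,w)$ such that
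\begin{align}
\label{eq:plane}
q_j(\xi+sv+tw)=a_j\qquad(j=1,\ldots,M)
\end{align}
identically in $s$ and $t$. The constant terms already agree. Each of the $D(D+3)/2$ monomials in $(s,t)$ of degree $1,\ldots,D$ gives, for each $j$, one homogeneous equation of positive degree in $(v,w)$. We write $(v,w)$ as a combination of a fixed basis of $\cS$, with $\nu$ unknown coefficients in the algebraically closed field $\KK(\sqrt{-1})$. By (\ref{eq:count}), there are fewer equations than unknowns, so there is a nonzero solution. After multiplication by a power of $\tau$, its coefficients lie in $\CC[[\tau]]$ and do not all vanish at $\tau=0$. Its value $(v_0,w_0)$ at $\tau=0$ is then a nonzero element of $\cS$.

We apply (\ref{eq:equiv}) to $\zeta=\xi+sv+tw$ and set $\tau=0$. This gives $g_i(x+sv_0+tw_0)=0$ for all $i$ and all small $(s,t)\in\CC^2$. Since the $g_i$ define $\cV$ near $x$, we have $x+sv_0+tw_0\in\cV$ for small $(s,t)$. The same holds for all $(s,t)\in\CC^2$, as $\cV$ is Zariski closed. By Step 4, the polynomial $Q(x+sv_0+tw_0)$ has no complex zero. It is therefore constant, contrary to the assumption on $\cS$.
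\end{proof}

\subsection{The denominator of the ridge prediction}

We fix $\lambda>0$ and nonzero vectors $\y$ and $\u$. Then (\ref{eq:ridge}) is $P(\X)/Q(\X)$, where
\begin{align}
P(\X)&=\u^\top\adj(\X^\top\X+\lambda\I_d)\X^\top\y,\\
Q(\X)&=\det(\X^\top\X+\lambda\I_d).
\end{align}
The polynomial $Q$ is positive on real matrices. We verify the two other assumptions of Property \ref{p:query}.

\begin{lemma}
\label{p:coprime}
$P$ and $Q$ are coprime over $\CC$.
\end{lemma}
\begin{proof}
The linear part of $P$ is $\lambda^{d-1}\u^\top\X^\top\y\ne0$, and $\deg P\le2d-1$. It suffices to show that every irreducible factor $Q_1$ of $Q$ has degree at least $2d$.

Since $Q(\O)\ne0$, we normalize the factors by $Q_1(\O)=1$. The connected group $SO(n)\times SO(d)$, acting on rows and columns, fixes $Q$ and continuously permutes its finitely many normalized factors. Hence, it fixes $Q_1$. Every real matrix is equivalent under this group to a rectangular diagonal matrix with real diagonal entries $z_1,\ldots,z_d$. The restriction of $Q_1$ to diagonal matrices is therefore a nonconstant divisor of $\prod_j(z_j^2+\lambda)$. The group can permute the $z_j$ and change the signs of any two of them. These operations act transitively on the $2d$ hyperplanes $z_j=\pm\sqrt{-\lambda}$. Thus, the restriction vanishes on all of them, and $\deg Q_1\ge2d$.
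\end{proof}

For the subspace $\cS$, we use the following case $\mathfrak g=\mathfrak{gl}_d(\CC)$ of a theorem of Charbonnel and Moreau \cite[Theorem 1]{CM}: the nilpotent bicone
\begin{align}
\label{eq:bicone}
\{(\Y,\Z)\in(\CC^{d\times d})^2:\ s\Y+t\Z\text{ is nilpotent for all }s,t\in\CC\}
\end{align}
has dimension $3d(d-1)/2$.

\begin{lemma}
\label{p:planes}
There is a subspace $\cS\subset(\CC^{n\times d})^2$ of dimension $d(d+3)/2$ with the following property. Every open ball in $\R^{n\times d}$ contains an open ball $\Omega$ such that $Q(\X+s\Y+t\Z)$ is nonconstant in $(s,t)$ for all $\X\in\Omega$ and all nonzero $(\Y,\Z)\in\cS$.
\end{lemma}
\begin{proof}
The set (\ref{eq:bicone}) is a closed cone of codimension $2d^2-3d(d-1)/2=d(d+3)/2$. A general linear subspace $\cS$ of this dimension meets it only at the origin. We embed $\cS$ in $(\CC^{n\times d})^2$ by appending zero rows.

Let $\cB$ be the set of $(\X,\mu)\in\CC^{n\times d}\times\CC$ for which
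\begin{align}
\label{eq:detplane}
\det\bigl((\X+s\Y+t\Z)^\top(\X+s\Y+t\Z)+\mu\I_d\bigr)
\end{align}
is constant in $(s,t)$ for some nonzero $(\Y,\Z)\in\cS$. Constancy is expressed by polynomial equations that are homogeneous in $(\Y,\Z)$. Since projection along the projective space of $\cS$ is a closed map, $\cB$ is Zariski closed.

Let $\X_0=[\I_d~~\O]^\top$. At $(\X_0,0)$, (\ref{eq:detplane}) equals $\det(\I_d+s\Y+t\Z)^2$, where the zero rows are omitted. This is constant only if every $s\Y+t\Z$ is nilpotent. Hence, $(\X_0,0)\notin\cB$, and so $(\X_0,\lambda/c^2)\notin\cB$ for large $c$. By scaling, $(c\X_0,\lambda)\notin\cB$. Therefore, $\{\X:(\X,\lambda)\in\cB\}$ is a proper subvariety of $\CC^{n\times d}$. Its real points form a closed nowhere dense set, and we choose $\Omega$ outside this set.
\end{proof}

\subsection{Lower bound on depth and bandwidth}

We now obtain the main result of this section.

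\begin{lemma}
\label{p:lower}
Fix $\lambda>0$, nonzero $\y$ and $\u$, and an open ball $\Omega\subset\R^{n\times d}$. If
\begin{align}
\label{eq:lower}
(m+1)\,3^L(3^L+3)<d(d+3),
\end{align}
then there is $\epsilon_0>0$ such that every network of depth at most $L$ and bandwidth at most $m$ has error greater than $\epsilon_0$ at some $\X\in\Omega$. The number $\epsilon_0$ does not depend on the input form, the matrix sizes, the number of heads, the parameters or the functions $\phi$.
\end{lemma}
\begin{proof}
We shrink $\Omega$ as in Property \ref{p:planes}. By Property \ref{p:coprime}, Property \ref{p:query} applies with $\nu=d(d+3)/2$, $M=m+1$ and $D=3^L$. By Property \ref{p:sim}, every network in the statement gives an $(M,D)$-strategy.
\end{proof}

The same proof has three further consequences.
\begin{itemize}
\item It applies to a square system $\F\x=\b$, which is the problem in the appendix of \cite{Hagiwara}. For fixed nonzero $\u$ and $\b$, we take $P=\u^\top\adj(\F)\b$ and $Q=\det\F$. These are coprime since the determinant is irreducible, and the proof of Property \ref{p:planes} works with the base point $\F=\I_d$. Thus, approximating even one coordinate of the solution arbitrarily well on a ball takes at least $d(d+3)/(D(D+3))$ adaptive queries of degree $D$.

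\item It covers layer normalization, which is used for division in \cite{Akyurek,Hagiwara2}. The mean and variance of a token are two queries of degree at most $2\cdot3^L$, after which its normalization is a known affine map. If each layer normalizes $O(d)$ tokens and there is no other network component, then arbitrary accuracy requires $dL\,9^L=\Omega(d^2)$. Hence, $L\ge\frac12\log_3d-O(\log\log d)$.

\item Under (\ref{eq:lower}), the error on bounded data diverges as $\lambda\to0$, even if the network is tuned to $\lambda$. Let $\y$ and $\u$ be unit vectors, and take $\epsilon_0$ for $\lambda=1$ and the unit ball. Writing $f_\lambda$ for (\ref{eq:ridge}), we have $f_\lambda(\sqrt\lambda\X)=f_1(\X)/\sqrt\lambda$. For $\lambda\le1$, the worst-case error on the unit ball is therefore at least $\epsilon_0/\sqrt\lambda$.
\end{itemize}

\section{Implementation of ridge regression}

In this section, $\X$, $\y$, $\u$ and $\lambda$ are all variable. The parameters of the network depend only on $n$, $d$ and $m$.

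\subsection{Matrix instructions}

Let $N$ be the least power of three with $N\ge d$, so that $N<3d$. We use the enumerated input form of \cite{Hagiwara} without its learning rate and work columns, namely
\begin{align}
\label{eq:input}
\begin{bmatrix}\X^\top&\Y_0^\top&\lambda\I_d&\u\end{bmatrix},\qquad \Y_0=[\O_{n,d-1}~~\y].
\end{align}
We pad it with zeros to $N$ rows and append a constant number of $N\times N$ zero blocks, which we call registers. The resulting matrix has size $O(d)\times O(n)$, and this size is kept throughout. A \emph{module} is a four-head ELSA layer with a skip connection. Our constructions use only modules and network components.

\begin{lemma}
\label{p:instr}
For $l=1,2,3$, let $\F_l=\H\C_l+\C_l'$ with constant $\C_l$ and $\C_l'$. Assume that $\F_2$ has $N$ columns and that $\F_1$ and $\F_3$ have the same number of columns, at most that of $\H$. Then one head of a module can add $\F_3\F_1^\top\F_2$ to a chosen register, without affecting other entries.
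\end{lemma}
\begin{proof}
Let ${\bf\Pi}_1={\bf\Pi}_3=[\I~~\O]$ pad $\F_1$ and $\F_3$ to the width of $\H$. Let ${\bf\Pi}_2$ have $\I_N$ in the columns of the register and zeros elsewhere. We set $\W_l=\C_l{\bf\Pi}_l$ and $\B_l=\C_l'{\bf\Pi}_l$. Since ${\bf\Pi}_3{\bf\Pi}_1^\top=\I$, the head outputs $\F_3\F_1^\top\F_2{\bf\Pi}_2$.
\end{proof}

A second head can subtract the old content of the register. Thus, one module can overwrite a register by a sum, product or transpose of registers and constant matrices. We call this an instruction. A vector is stored as the first column of a register and a scalar as its first entry, with zeros elsewhere. Inner products, outer products and matrix-vector products then take $O(1)$ instructions.

Property \ref{p:instr} gives the padded matrices $\X^\top\X$ and $\X^\top\Y_0$, and the latter has $\b:=\X^\top\y$ as a column. The matrix $\lambda\I_N$ is a sum of at most three masked and moved copies of $\lambda\I_d$. Therefore, $O(1)$ modules place $\u$, $\b$, $\lambda\I_N$ and
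\begin{align}
\A:=\begin{bmatrix}\X^\top\X&\O\\\O&\O\end{bmatrix}+\lambda\I_N
\end{align}
in registers, where the vectors are padded with zeros. We have $f=\u^\top\A^{-1}\b$ and $\lambda\I\preceq\A\preceq\Lambda\I$ for $\Lambda:=\tr\A$.

Below, $\e_0,\ldots,\e_{N-1}$ is the standard basis of $\R^N$. The shift matrix $\Z$ is defined by $\Z\e_j=\e_{j+1}$ for $j<N-1$ and $\Z\e_{N-1}=0$.

\subsection{Reduction to a block Hankel system}

We compress the problem by a Krylov change of basis. A Krylov matrix of $\A$ itself can be singular, for example when $\A=\lambda\I$. A diagonal scaling removes this difficulty for every input.

\begin{lemma}
\label{p:krylov}
Let $N=kr$ with $k\ge2$, and set $\kappa=\Lambda/\lambda$ and $\omega=(2k^2\kappa)^k$. Let $\E$ be a positive multiple of $\diag(\I_r,\omega\I_r,\ldots,\omega^{k-1}\I_r)$. Let $\bS=\E\A\E$, and let $\U=[\I_r~\cdots~\I_r]^\top$ be of size $N\times r$. Then
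\begin{align}
\label{eq:K}
\K=\begin{bmatrix}\U&\bS\U&\cdots&\bS^{k-1}\U\end{bmatrix}
\end{align}
is invertible.
\end{lemma}
\begin{proof}
The positive multiple only rescales the block columns of $\K$, so we take it to be one. For $\x\ne0$, we define
\begin{align}
\alpha(\x)=\frac{\|\x\|}{\|\E^{-1}\x\|}\ge1,\qquad
\beta(\x)=\frac{\|\E\x\|}{\|\x\|}\le\omega^{k-1}.
\end{align}
Suppose that $\U^\top\x=0$, which means that the $k$ blocks of $\x$ sum to zero. The largest block has norm at least $\|\x\|/\sqrt k$, and another block has at least $1/k$ times this norm. We bound $\|\E\x\|$ from below by the later of these two blocks and $\|\E^{-1}\x\|$ by the earlier one. This gives $\|\E\x\|\|\E^{-1}\x\|\ge\omega\|\x\|^2/k^2$, that is,
\begin{align}
\label{eq:ab1}
\beta(\x)\ge(\omega/k^2)\,\alpha(\x).
\end{align}
Next, every $\x\ne0$ satisfies $\|\bS\x\|\|\x\|\ge\x^\top\bS\x\ge\lambda\|\E\x\|^2$ and $\|\E^{-1}\bS\x\|\le\Lambda\|\E\x\|$. Hence,
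\begin{align}
\label{eq:ab2}
\alpha(\bS\x)\ge\beta(\x)/\kappa.
\end{align}
If $\K^\top\x=0$ for some $\x\ne0$, then (\ref{eq:ab1}) applies to each of $\x,\bS\x,\ldots,\bS^{k-1}\x$. Alternating (\ref{eq:ab1}) and (\ref{eq:ab2}), we get
\begin{align}
\omega^{k-1}\ge\beta(\bS^{k-1}\x)\ge(\omega/k^2)^k\kappa^{-(k-1)}.
\end{align}
Thus, $\omega\le k^{2k}\kappa^{k-1}$, which contradicts the choice of $\omega$.
\end{proof}

We define $\G=\K^\top\bS\K$, $\tilde\u=\K^\top\E\u$ and $\tilde\b=\K^\top\E\b$. By Property \ref{p:krylov}, $\G$ is positive definite and
\begin{align}
\label{eq:hankel}
f=\u^\top\E\bS^{-1}\E\b=\tilde\u^\top\G^{-1}\tilde\b.
\end{align}
For $0\le i,j<k$, the $(i,j)$-block of $\G$ is $\U^\top\bS^{i+j+1}\U$. Therefore, $\G$ is determined by $(2k-1)r^2$ of its entries.

\subsection{Implementation under a given bandwidth}

We first treat bandwidth at least proportional to $d$.

\begin{lemma}
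\label{p:upper}
For $54d\le m\le d^2$, there is a network of bandwidth at most $m$ with $\log_3(d^2/m)+O(1)$ modules that outputs (\ref{eq:ridge}) for all $\X$, $\y$, $\u$ and $\lambda>0$.
\end{lemma}
\begin{proof}
Let $k$ be the least power of three with $k\ge54d^2/m$. Then $2\le k\le N$, and we set $r=N/k$. A first network component reads $\Lambda$ and $\lambda$ and writes $\E$ into an empty register. With $O(1)$ instructions, we initialize two registers by $\bR=\bS$ and $\K=[\U~~\O]$.

For $i=0,\ldots,\log_3k-1$, let ${\bf\Sigma}_i=(\Z^\top)^{3^ir}$. Right multiplication by ${\bf\Sigma}_i$ moves columns $3^ir$ places to the right. We make the simultaneous updates
\begin{align}
\K&\leftarrow\K+\bR\K{\bf\Sigma}_i+\bR\bR^\top\K{\bf\Sigma}_i^2,\\
\bR&\leftarrow\bR+\bR\bR^\top\bR-\bR.
\end{align}
By Property \ref{p:instr}, they take four heads and hence one module. Since $\bS$ is symmetric, after $i$ updates we have $\bR=\bS^{3^i}$, and $\K$ holds the first $3^i$ block columns of (\ref{eq:K}) followed by zeros. Thus, $\log_3k$ modules give (\ref{eq:K}), and $O(1)$ more give $\G$, $\tilde\u$ and $\tilde\b$.

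A second network component reads the $2k-1$ blocks that determine $\G$ and the two vectors, and writes (\ref{eq:hankel}) into an empty register. The total bandwidth is
\begin{align}
2+(2k-1)r^2+2N\le6N^2/k\le54d^2/k\le m.
\end{align}
Finally, $k<162d^2/m$ gives the stated number of modules.
\end{proof}

For smaller $m$, we use the network of the appendix, which has bandwidth one and depth $O(\log d)$. We can now state the trade-off.

\begin{lemma}
\label{p:main}
Fix $\lambda>0$, nonzero $\y$ and $\u$, and an open ball $\Omega\subset\R^{n\times d}$. Let $L^*(m)$ be the least $L$ such that networks of depth at most $L$ and bandwidth at most $m$ achieve arbitrarily small uniform error on $\Omega$. There is an absolute constant $C$ such that (\ref{eq:main}) holds for $1\le m\le d^2$, and $L^*(m)\le\log_3(d^2/m)+C$ for $54d\le m\le d^2$. The upper bounds are attained by four-head networks on $O(d)\times O(n)$ matrices that are exact on all inputs.
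\end{lemma}
\begin{proof}
For $L=L^*(m)$, Property \ref{p:lower} gives $d^2\le(m+1)3^L(3^L+3)\le8m\,9^L$. This implies the lower bound. For $m\ge54d$, the upper bound is Property \ref{p:upper}. For $m<54d$, we have $d<54d^2/m$, and it follows from Property \ref{p:one} in the appendix.
\end{proof}

We add three remarks on the scope of this result.
\begin{itemize}
\item The functions $\phi$ in our constructions are continuous near every value that they receive. On a compact set of inputs with $\lambda>0$, they can be approximated by ReLU networks with one hidden layer \cite{Leshno}, with no change of depth or bandwidth. Hence, (\ref{eq:main}) also holds when network components are restricted to such networks, as in \cite{Hagiwara}.

\item Bandwidth does not measure the work inside a component. The last component in Property \ref{p:upper} solves a block Hankel system, and we do not bound its number of hidden units. The only component in the appendix computes one reciprocal.

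\item The scaling $\E$ has a very large range. The constructions concern expressive power in exact arithmetic, and we make no claim of numerical stability.
\end{itemize}

\section{Conclusions and future works}

We have shown that ridge regression to arbitrary accuracy takes ELSA depth of order $\log(d^2/m)$ when nonlinear components read $m$ numbers. Gaussian elimination is thus exponentially deeper than necessary. On the other hand, for any fixed $\delta>0$, arbitrary functions of $d^{2-\delta}$ numbers save at most a constant factor in depth over a single division, whatever affine input form is chosen.

Two questions remain. The first is the factor of two between the leading terms of our bounds. An $\Omega(d^2/D)$ lower bound for queries of degree $D$, for $D$ up to a small multiple of $d$, would remove it. The second is the size of $\epsilon_0$. Our proof shows that it is positive but gives no estimate. A quantitative version would connect the present trade-off with bounds in terms of $\kappa$ and $\epsilon$.

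\appendix

\section{Implementation with bandwidth one}

We take $k=N$ and $r=1$ in Property \ref{p:krylov}, and perform the work of both network components by instructions, except for one reciprocal.

\subsection{Columnwise powers}

For $N\times N$ matrices $\T$ and $\Y$, let $\Pow(\T,\Y)$ be the matrix whose column $j$ is $\T^j\Y\e_j$, for $0\le j<N$. Let $\M_{i,a}$ be the diagonal zero-one matrix that selects the indices whose $i$-th ternary digit is $a$. Repeating
\begin{align}
\Y\leftarrow\Y\M_{i,0}+\T\Y\M_{i,1}+\T^2\Y\M_{i,2},\qquad\T\leftarrow\T^3
\end{align}
for $i=0,\ldots,\log_3N-1$ computes $\Pow(\T,\Y)$ with $O(\log N)$ instructions and $O(1)$ registers. In particular, this computes the Krylov matrix
\begin{align}
\Kry(\T,\x):=\Pow(\T,\x\one^\top)=\begin{bmatrix}\x&\T\x&\cdots&\T^{N-1}\x\end{bmatrix}.
\end{align}

\subsection{Computation of the scaling}

We have $\Lambda=\e_0^\top\Pow(\Z^\top,\A)\one$ and $\Lambda\I=\Kry(\Z,\Lambda\e_0)$. Repeated cubing gives $\rho\I$ and $\sigma\I$, where $\rho=(2N^2\Lambda)^N$ and $\sigma=\lambda^N$. Let $\J$ be the matrix that reverses the order of coordinates. Then
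\begin{align}
\E=\Pow(\rho\I,\I)\,\J\,\Pow(\sigma\I,\I)\,\J=\diag(\rho^j\sigma^{N-1-j})_{0\le j<N}
\end{align}
has the form required in Property \ref{p:krylov}, since $\rho/\sigma=\omega$. We next compute $\bS$, $\K=\Kry(\bS,\one)$, $\G$, $\tilde\u$ and $\tilde\b$. Since $\G$ is an invertible Hankel matrix, $\T:=\G\J$ is an invertible Toeplitz matrix. By (\ref{eq:hankel}),
\begin{align}
\label{eq:toeplitz}
f=\tilde\u^\top\J\T^{-1}\tilde\b.
\end{align}

\subsection{Computation of the power sums}

We write $\e=\e_{N-1}$. Since $\T$ is Toeplitz, $\Z\T-\T\Z$ vanishes outside its first row and last column. More precisely,
\begin{align}
\label{eq:disp}
\Z\T-\T\Z=\g_1\h_1^\top+\g_2\h_2^\top,
\end{align}
where $\g_1=\Z\T\e$, $\h_1=\e$, $\g_2=-\e_0$ and $\h_2=\Z^\top\T^\top\e_0$.

We define a constant matrix $\M$ by $\M\e_0=0$ and $\M\e_j=j\e_{j-1}$ for $j\ge1$. It satisfies $\M\Z-\Z\M=\I-N\e\e^\top$. For $l\ge1$, cyclicity of the trace, telescoping and (\ref{eq:disp}) give
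\begin{align}
\label{eq:trace}
\tr\T^l-N\e^\top\T^l\e
&=\tr\bigl(\M(\Z\T^l-\T^l\Z)\bigr)\notag\\
&=\sum_{i+j=l-1}\tr\bigl(\M\T^j(\Z\T-\T\Z)\T^i\bigr)\notag\\
&=\sum_{i+j=l-1}\ \sum_{a=1}^2\h_a^\top\T^i\M\T^j\g_a.
\end{align}
The inner sum is the $(i,j)$-entry of
\begin{align}
{\bf\Phi}:=\sum_{a=1}^2\Kry(\T^\top,\h_a)^\top\,\M\,\Kry(\T,\g_a).
\end{align}
The right side of (\ref{eq:trace}) is therefore entry $l-1$ of $\sum_j\Z^j{\bf\Phi}\e_j$. Thus, we obtain all the power sums at once by
\begin{align}
\vpi:=(\tr\T,\ldots,\tr\T^N)^\top=N\,\Kry(\T,\T\e)^\top\e+\Pow(\Z,{\bf\Phi})\one.
\end{align}

\subsection{Computation of the prediction}

We write $\det(\I-z\T)=\sum_{l=0}^Nc_lz^l$ and $\vc=(c_0,\ldots,c_{N-1})^\top$. Newton's identities $lc_l=-\sum_{j<l}c_j\tr\T^{l-j}$ state that
\begin{align}
(c_1,\ldots,c_N)^\top={\bf\Gamma}\vc,\qquad
{\bf\Gamma}:=-\diag(1,1/2,\ldots,1/N)\,\Kry(\Z,\vpi).
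\end{align}
Since $c_0=1$, we have $\vc=\e_0+\Z{\bf\Gamma}\vc$. The matrix $\Z{\bf\Gamma}$ is strictly lower triangular, so
\begin{align}
\vc=\Kry(\Z{\bf\Gamma},\e_0)\one,\qquad c_N=\e^\top{\bf\Gamma}\vc.
\end{align}
Here, $c_N=(-1)^N\det\T\ne0$. The Cayley--Hamilton theorem gives $-c_N\T^{-1}=\sum_{j<N}c_{N-1-j}\T^j$. By (\ref{eq:toeplitz}),
\begin{align}
\label{eq:final}
f=-c_N^{-1}\,\tilde\u^\top\J\,\Kry(\T,\tilde\b)\,\J\vc.
\end{align}

\begin{lemma}
\label{p:one}
There is a network of bandwidth one with $O(\log d)$ modules that outputs (\ref{eq:ridge}) for all $\X$, $\y$, $\u$ and $\lambda>0$.
\end{lemma}
\begin{proof}
The formulas above use a constant number of calls to $\Pow$, two loops of repeated cubing and $O(1)$ other instructions. They therefore take $O(\log N)$ modules and $O(1)$ registers. One network component reads $c_N$ and writes $-1/c_N$ into an empty register. A last instruction multiplies this by the remaining factor of (\ref{eq:final}).
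\end{proof}

\end{document}
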